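# A Short Proof of the Capped Greedy Bound for Advertisement Placement

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng and Wu place Roadside Access Points (RAPs) so that advertisements draw as many drivers as possible to a shop. Their main guarantee, which goes back to Feldman and Izsak, concerns a nonnegative monotone objective with modularity $\Delta$ under a cardinality budget. It states that the Capped Greedy algorithm has ratio $1-e^{-1/(\Delta+1)}$. The existing proof needs a greedy run that starts from a correctly guessed part of an optimal placement. This paper gives a shorter proof that does not need this guess. The same argument shows that a single greedy run from the empty set already has this ratio. Throughout, Capped Greedy tries the caps $0,\dots,\Delta$. Its printed pseudocode omits the cap $0$, without which the guarantee is false.

**Index Terms**—Placement problem, greedy algorithm, non-submodular maximization, supermodular degree.

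## 1 Introduction

In roadside advertisement dissemination [1], a shopkeeper installs $k$ RAPs at street intersections, and a driver who receives an advertisement may make a detour to the shop. The number of attracted drivers need not be submodular, since one RAP can raise the marginal value of another. Greedy algorithms therefore place RAPs in batches, each consisting of an intersection and some of the at most $\Delta$ intersections that can raise its value.

Batches cause a difficulty at the end of the budget. The classical analysis shows that an iteration closes a $1/k$ fraction of the gap to the optimum, provided that the useful batches still fit. The last iterations may lack the room, and ignoring them weakens the ratio. The proof of [1, Theorem 7] compensates by starting from a seed that lies inside an optimal placement.

This paper shows that no compensation is needed. Suppose that the largest useful batch in the optimal placement has $d+1$ intersections. Then every useful batch fits until $k-d$ RAPs have been placed. The optimal placement can also be assembled in $k-d$ steps, by adding that batch in one step. The two occurrences of $k-d$ cancel.

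For every nonnegative monotone objective and every budget, this observation has two consequences:

- Capped Greedy, with caps $0,\dots,\Delta$, has ratio $1-e^{-1/(\Delta+1)}$ (Theorem 3). The proof uses nothing about the seed except its size.
- Improved Greedy, which enumerates neither caps nor seeds, has the same ratio (Theorem 2). The ratio stated for it in [1, Theorem 6] is $1/(\Delta+2)$.

Section 2 reviews the earlier proofs, and Section 3 fixes the model. Section 4 analyzes one greedy run. Section 5 derives both ratios, and Section 6 concludes. No outside result is used in these proofs.

## 2 Related Work

Nemhauser, Wolsey, and Fisher [3] proved the ratio $1-1/e$ for monotone submodular objectives. The geometric decay of the gap used below is their argument. Feige and Izsak [4] introduced the parameter $\Delta$ as the *supermodular degree*. Feldman and Izsak [2, Theorem 2.4] obtained the ratio $1-e^{-1/(\Delta+1)}$, and Zheng and Wu [1] brought their method to RAP placement. Two ingredients are taken from this line of work. One is the marginal estimate in Eq. 2 below (compare [2, Eq. 1]). The other is the choice of the cap according to the dependencies within an optimal solution.

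The shortest related argument known to us is due to Chen, Teng, and Zhang [5, Theorem 8]. They state the same ratio for the more general *supermodular width* $w$, using a different algorithm that searches all sets of up to $w+1$ elements. Like them, we bound each step of a telescoping sum directly by the greedy gain. However, the proof in their arXiv version applies its one-iteration inequality to the last, truncated batch as well. That inequality can fail when $w+1$ does not divide $k$, as Section 4 shows. Section 5.4 notes how our argument fills this gap.

Other analyses of batch greedy algorithms [6, 7] use submodularity ratios and curvature rather than $\Delta$. To our knowledge, counting the largest batch as one step, and the resulting ratio for Improved Greedy, are new.

## 3 Model and Formulation

### 3.1 Notations and Objective

Let $V$ be the finite set of intersections, and let $1\le k\le |V|$. For $S\subseteq V$, let $f(S)\ge0$ be the number of drivers attracted by RAPs at $S$. The problem is to maximize $f(S)$ subject to $|S|\le k$. As in [1, Section 5.2], $f$ is assumed to be monotone: $f(S')\le f(S)$ whenever $S'\subseteq S$. No other property of the traffic model is needed.

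Write $f(B\mid S)=f(S\cup B)-f(S)$ for the gain of $B$ at $S$, and $f(v\mid S)$ when $B=\{v\}$.

**Definition 1.** The *modularity set* of $v$ is

$$M_v=\{u\in V: f(v\mid S\cup\{u\})>f(v\mid S)\text{ for some }S\subseteq V\}.$$

The *modularity* is $\Delta=\max_v|M_v|$.

Monotonicity gives $v\notin M_v$.

### 3.2 Greedy Runs

A *batch* is a set $\{v\}\cup M'$ with $v\in V$ and $M'\subseteq M_v$. Both algorithms considered here are built from the following routine.

---
**Algorithm 1** Greedy$(c,S_0)$

**Input:** A cap $c\ge0$ and a seed $S_0\subseteq V$ with $|S_0|\le k$.
**Output:** A placement of $k$ RAPs.

1. Set $S=S_0$.
2. While $|S|<k$, add to $S$ a batch $B$ that maximizes $f(B\mid S)$, subject to $|B|\le c+1$ and $|S|<|S\cup B|\le k$.
3. Return $S$.

---

Ties are broken arbitrarily. The condition $|S|<|S\cup B|$ only excludes batches that change nothing. A permitted batch always exists, since every singleton is a batch.

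## 4 Problem Analysis

An example shows why late iterations need care. Let $V=\{a,b,x,y\}$, $k=3$, and

$$f(S)=2\cdot\mathbf 1[a\in S]+\mathbf 1[a,b\in S]+2\cdot\mathbf 1[x,y\in S].$$

Here $\Delta=1$, and the optimum is $f(\{a,x,y\})=4$. Greedy$(1,\emptyset)$ first takes $\{a,b\}$, of value $3$, and so does the algorithm of [5]. The last iteration then gains nothing, although a gap of $1$ remains.

For the rest of the paper, fix an optimal placement $S^*$. By monotonicity, we may take $|S^*|=k$.

**Definition 2.** The *block* of $v\in S^*$ is the batch $B_v=\{v\}\cup(M_v\cap S^*)$. Let $B_u$ be a largest block, and put

$$d=|B_u|-1,\qquad m=k-d. \tag{1}$$

An iteration is *early* if it begins with $|S|<m$, that is, with at least $d+1$ RAPs still to be placed.

Note that $d\le|M_u|\le\Delta$ and $m\ge1$.

**Theorem 1.** In a run with cap $c\ge d$ and any seed, an early iteration that begins at $S$ gains at least $[f(S^*)-f(S)]/m$.

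*Proof:* Let $g\ge0$ be the gain of the iteration. Every block respects both the cap and the remaining budget, so $f(B_v\mid S)\le g$ for all $v\in S^*$. Hence, for all $v\in S^*$ and $A\subseteq S^*$,

$$f(v\mid S\cup A)\;\le\; f\big(v\mid S\cup(A\cap M_v)\big)\;\le\; f(B_v\mid S)\;\le\; g. \tag{2}$$

The first inequality holds because the elements of $A\setminus M_v$, added one at a time, never raise the gain of $v$. The second follows from monotonicity.

Now pass from $S$ to $S\cup S^*$ by adding all of $B_u$ in one step, and then the other $m-1$ elements of $S^*$ one at a time. The first step gains $f(B_u\mid S)\le g$, and each later step gains at most $g$ by Eq. 2. Therefore $f(S^*)\le f(S\cup S^*)\le f(S)+mg$. ∎

**Corollary 1.** A run with cap $c\ge d$ and at least $m/(c+1)$ early iterations returns a placement of value at least $(1-e^{-1/(c+1)})f(S^*)$.

*Proof:* The gap $f(S^*)-f(S)\ge0$ is at most $f(S^*)$ initially, and it never grows. By Theorem 1, each early iteration multiplies it by at most $1-1/m\le e^{-1/m}$. ∎

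Thus, a large block shortens the early phase, and it makes each early iteration more productive in the same proportion. It remains only to count the early iterations.

## 5 RAP Placement Solutions

### 5.1 Improved Greedy

Improved Greedy [1, Algorithm 2] is the single run Greedy$(\Delta,\emptyset)$. The cap $\Delta$ excludes no batch.

**Theorem 2.** For nonnegative monotone $f$, Improved Greedy returns a placement of value at least $(1-e^{-1/(\Delta+1)})f(S^*)$.

*Proof:* The early iterations bring $|S|$ from $0$ to at least $m$, and each places at most $\Delta+1$ RAPs. So there are at least $m/(\Delta+1)$ of them, and Corollary 1 applies. ∎

Since $e^x>1+x$ for $x>0$, this ratio is strictly larger than $1/(\Delta+2)$.

### 5.2 Capped Greedy

Capped Greedy [1, Algorithm 3] keeps the best of many runs. Its guarantee is the main theorem [1, Theorem 7].

---
**Algorithm 2** Capped Greedy

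**Input:** The objective $f$, its modularity sets, and the budget $k$.
**Output:** A placement of $k$ RAPs.

1. For every $c\in\{0,\dots,\Delta\}$, every $v\in V$, and every $S_0\subseteq M_v$ with $|S_0|=k\bmod(c+1)$, run Greedy$(c,S_0)$.
2. Return a result of largest value.

---

**Theorem 3.** For nonnegative monotone $f$, Capped Greedy with caps $0,\dots,\Delta$ returns a placement of value at least $(1-e^{-1/(\Delta+1)})f(S^*)$.

*Proof:* Since $k\bmod(d+1)\le d\le|M_u|$, the algorithm makes a run with cap $d$. Take any such run. Its seed leaves $t(d+1)\ge k-d=m$ RAPs to be placed, where $t=\lfloor k/(d+1)\rfloor$. Each iteration places at most $d+1$ of them, so the first $t\ge m/(d+1)$ iterations all occur and are early. Corollary 1 gives the ratio $1-e^{-1/(d+1)}\ge1-e^{-1/(\Delta+1)}$. ∎

This completes the proof of the main theorem. The next two subsections compare it with the published versions.

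### 5.3 The Range of the Cap

The pseudocode in [1] lists only the caps $1,\dots,\Delta$. Read literally, it makes no run when $\Delta=0$. It can also fail when $\Delta=1$. Take $V=\{a,b,z\}$, $k=1$, and $f(S)=\mathbf 1[a,b\in S]+\mathbf 1[z\in S]$. The only seeds are $\{a\}$ and $\{b\}$, so the output has value $0$, while the optimum is $1$.

The proof in [1] selects the cap $\max_v|M_v\cap S^*|$, which is $0$ in both situations. It therefore relies on the cap $0$ as well.

Whenever that maximum is positive, our argument also covers the printed range. For $d\ge1$, the proof of Theorem 3 applies unchanged. For $d=0$, we have $m=k$, every iteration is early, and some $s\in S^*$ lies in a modularity set. There are two cases:

- If $k$ is even, Greedy$(1,\emptyset)$ has at least $k/2$ iterations, and Corollary 1 applies.
- If $k$ is odd, consider Greedy$(1,\{s\})$. It is optimal for $k=1$. Otherwise, it has at least $(k-1)/2$ iterations. Each closes at least a $1/(k-1)$ fraction of the gap, because the step that adds $s$ in the proof of Theorem 1 gains nothing.

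Both cases give the ratio $1-e^{-1/2}\ge1-e^{-1/(\Delta+1)}$.

### 5.4 Proof and Time Complexity Reduction

The proof in [1] locates an enumerated seed $S_0\subseteq S^*$, averages over $S^*\setminus S_0$, and carries the seed's value through an induction. It needs $|S^*\setminus S_0|$ to match a budget that is divisible by the batch size. Theorem 1 involves neither the seed nor divisibility. Apart from Eq. 2, its proof differs from the classical submodular one only in adding $B_u$ in one step.

The algorithm simplifies along with the proof. Given the modularity sets, one run uses $O(2^\Delta k|V|)$ evaluations of $f$. Capped Greedy makes up to $(\Delta+1)2^\Delta|V|$ runs, while Theorem 2 obtains the same guarantee from one.

The same step completes the argument of [5]. For supermodular width $w$, [5, Theorem 1] provides, for all $S$, $A$, and $v\notin S\cup A$, a set $A'\subseteq A$ with $|A'|\le w$ and $f(v\mid S\cup A)\le f(v\mid S\cup A')$. Their algorithm may choose any set of at most $w+1$ elements that fits the budget. If $k\le w$, its first choice is optimal. Otherwise, use $A'$ and $A'\cup\{v\}$ in place of $A\cap M_v$ and $B_v$ in Eq. 2, and any $w+1$ elements of $S^*$ in place of $B_u$. The proofs of Theorems 1 and 2 then apply with $m=k-w$, and give their stated ratio $1-e^{-1/(w+1)}$.

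## 6 Conclusions

For nonnegative monotone objectives under a cardinality budget, the ratio $1-e^{-1/(\Delta+1)}$ does not depend on guessing any part of an optimal placement. The largest block may make the last $d$ RAPs useless to the analysis, but it also saves $d$ steps in assembling the optimum. This proves the guarantee for Capped Greedy with caps $0,\dots,\Delta$, and extends it to Improved Greedy.
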